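## Note

Claude

*Autonomous unpublished manuscript*

# On Condition C and Equidistant Level Sets

Call a kernel $\eta$ shortest for a family of functions on $R^n$ if $y+\eta(x,y)$ is always nearest to $y$ among the points where no function of the family exceeds its value at $x$. We show that if locally Lipschitz functions are preinvex with respect to a shortest kernel satisfying Condition C of Mohan and Neogy, then their joint level sets are equidistant. The length of $\eta$ is then a metric of nonnegative curvature on the space of level sets, and the functions are convex along its geodesics. For continuous functions with connected level sets, such a kernel forces equidistance without preinvexity. Conversely, every equidistant partition of $R^n$ into closed sets carries a kernel satisfying Condition C.

## 1. INTRODUCTION

Hanson [7] replaced the vector $x-y$ in the gradient inequality for convex functions by an arbitrary kernel $\eta:R^n\times R^n\to R^n$. The resulting functions, those with $f(x)-f(y)\ge\langle\nabla f(y),\eta(x,y)\rangle$, are called invex. The corresponding notions without derivatives are the following [12, 16].

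**DEFINITION 1.1.** A set $A\subseteq R^n$ is *invex* if $y+\lambda\eta(x,y)\in A$ whenever $x,y\in A$ and $0\le\lambda\le1$. A function $f$ on $A$ is *preinvex* if, for all such $x,y,\lambda$,

$$f(y+\lambda\eta(x,y))\le\lambda f(x)+(1-\lambda)f(y).$$

Mohan and Neogy [12] connected the two classes of functions through two identities.

**Condition C.** For all $x,y$ and $0\le\lambda\le 1$,

$$\eta(y,y+\lambda\eta(x,y))=-\lambda\eta(x,y),\qquad \eta(x,y+\lambda\eta(x,y))=(1-\lambda)\eta(x,y).$$

**THEOREM 1.1** [12]. *Under Condition C, a function that is differentiable near an invex set and invex on it is preinvex on it.*

They suggested that many kernels other than $x-y$ satisfy the condition, and they asked which invex sets in $R^n$ are useful in optimization. Condition C has since become a standard hypothesis, but its content has remained unclear. Zălinescu [17] pointed out errors in published verifications and uses of it. For recent explicit constructions of kernels, see Nishioka [14].

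We determine what Condition C means for kernels of the least possible length. Let $\mathcal F$ be a family of continuous functions on $R^n$, such as the objective and constraints of a program. Put

$$Z(x)=\{z\mid f(z)\le f(x)\ \ \forall f\in\mathcal F\},\qquad L(x)=\{z\mid f(z)=f(x)\ \ \forall f\in\mathcal F\}.$$

The sets $L(x)$ are the *level sets*. If the members of $\mathcal F$ are preinvex, then $y+\eta(x,y)\in Z(x)$, so that $|\eta(x,y)|\ge\operatorname{dist}(y,Z(x))$ in the Euclidean norm.

**DEFINITION 1.2.** A kernel $\eta$ is *shortest* for $\mathcal F$ if, for all $x,y$, the point $y+\eta(x,y)$ is a point of $Z(x)$ nearest to $y$.

**DEFINITION 1.3.** A partition of $R^n$ into closed sets $L(x)\ni x$ is *equidistant* if $\operatorname{dist}(y,L(x))=\operatorname{dist}(x,L(y))$ for all $x,y$. Equivalently, the distance to each member is constant on every other member.

Our main result, Theorem 4.1, says that if locally Lipschitz functions are preinvex with respect to a shortest kernel satisfying Condition C, then their level sets are equidistant. Such a preinvex program is therefore a geodesically convex program on a quotient of $R^n$, and $|\eta|$ is the distance of that quotient. We do not assume that $\eta$ is continuous or that the level sets are smooth, bounded or connected. Theorem 3.1 gives equidistance for continuous functions, preinvex or not, when the level sets are connected. Proposition 2.1 is the converse construction. The invex sets it yields include those defined by convex constraints on ordered eigenvalues.

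The closest earlier work is geometric. The quotient map of an equidistant partition is called a *submetry*. For partitions into connected smooth submanifolds, it is classical that equidistance follows if geodesics normal to one member are normal to all the members they meet; see Bolton [2] and Molino [13]. Kapovitch and Lytchak [10] assume equidistance and deduce regularity. Here neither is given. We obtain regularity from Condition C in Section 3. In Section 4 we use preinvexity to compare different components of a level set.

## 2. SHORTEST KERNELS

Given a partition into closed sets, call the segment $[y,z]$ *minimal* if $z$ is a point of $L(z)$ nearest to $y$. If $[y,z]$ is minimal and $a$ lies on it, then $[a,z]$ is minimal. So whenever minimality is symmetric in the two end points, as it is for an equidistant partition, every subsegment of a minimal segment is minimal.

**PROPOSITION 2.1.** *Consider an equidistant partition of $R^n$. Let $y+\eta(x,y)$ be a point of $L(x)$ nearest to $y$, chosen to be $x$ whenever $x$ is such a point. Then $\eta$ satisfies Condition C. A function is preinvex with respect to $\eta$ if and only if it is constant on each $L(x)$ and convex on each minimal segment.*

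*Proof.* The case $\lambda=0$ is trivial. Let $z=y+\eta(x,y)$ and $w=y+\lambda(z-y)$ with $0<\lambda\le1$. Then $z$ is the only point of $L(x)$ nearest to $w$, which gives the second identity. By equidistance, $y$ is a point of $L(y)$ nearest to $z$, hence to $w$. Our choice gives $\eta(y,w)=y-w$, the first identity.

If $f$ is preinvex and $y\in L(x)$, then $\eta(x,y)=0$ and $f(y)\le f(x)$. Thus $f$ is constant on $L(x)$. It is convex on a minimal segment because $\eta(b,a)=b-a$ for any two points $a,b$ of it. The converse follows from $f(z)=f(x)$. ∎

**EXAMPLE 2.1.** Let $g(X)$ be the vector of ordered eigenvalues of a symmetric matrix $X$, and let $\mathcal F=\{\pm g_i\}$. By the Hoffman–Wielandt inequality, $\operatorname{dist}(Y,L(X))=|g(X)-g(Y)|$ in the Frobenius norm. So the level sets are equidistant and $g$ is affine on minimal segments. Hence $g^{-1}(C)$ is invex for every convex $C$. An instance is the set of positive semidefinite matrices of rank at most $s$. Optimization over these sets is studied in [5, 9]. Likewise, $g(x)=(|x_1|,\dots,|x_n|)$ gives products of unions of two intervals, similar to the sets of [12].

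**EXAMPLE 2.2.** The orbits of a compact group of isometries are equidistant. For matrices under $X\mapsto XO$, with $O$ orthogonal, $\eta$ is the Procrustes displacement and $|\eta(X,Y)|$ is the Bures–Wasserstein distance between $XX^t$ and $YY^t$ [1].

*Remark 2.1.* Neither hypothesis on the kernel can be omitted from our theorems. Let $g$ be a norm on $R^2$ that is not a multiple of the Euclidean norm. Its level sets are not equidistant. Yet $\pm g$ are preinvex for the kernel $\eta(x,y)=(g(x)/g(y)-1)y$, $\eta(x,0)=x$, which satisfies Condition C. Also, $g$ is preinvex for the shortest kernel of the family $\{g\}$.

For a nonempty closed set $M$, write $d_M(x)$ for the distance from $x$ to $M$ and $P_M(x)$ for the set of nearest points. We need three standard facts; compare Federer [4].

**LEMMA 2.1.** (a) *Let $\theta>1$ and $z\in M$. Then $z\in P_M(z+\theta(x-z))$ if and only if*

$$|x-z'|^2\ge|x-z|^2+(1-1/\theta)|z'-z|^2\qquad\text{for all } z'\in M. \tag{2.1}$$

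*For fixed $\theta$, on the set of $x$ admitting such a $z$, the map $P_M$ is single valued and Lipschitz.*

(b) *Almost every $x$ satisfies* (2.1) *for some $z\in M$ and $\theta>1$.*

(c) *Let $\tau$ be differentiable at $y$ with derivative $T$, and let $d_M\circ\tau=d_M$ near $y$. Then every vector of $P_M(y)-y$ has the form $T^tv$ with $v\in P_M(\tau y)-\tau y$.*

*Proof.* (a) Both conditions say that $2\theta\langle x-z,z'-z\rangle\le|z'-z|^2$. Adding (2.1) for two points gives the Lipschitz constant $\theta/(\theta-1)$.

(b) The function $h(x)=|x|^2-d_M(x)^2=\max_{z'\in M}(2\langle x,z'\rangle-|z'|^2)$ is convex and at most $|x|^2$. By Alexandrov's theorem, for almost every $x$ there is $C>1$ with $h(x+v)\le h(x)+2\langle z,v\rangle+C|v|^2$ for all $v$, where $z\in P_M(x)$. Taking $v=(z'-z)/C$ gives (2.1) with $1-1/\theta=1/C$.

(c) The directional derivative of $-d_M^2/2$ at $y$ is the support function of $P_M(y)-y$. The chain rule gives $\operatorname{conv}(P_M(y)-y)=T^t\operatorname{conv}(P_M(\tau y)-\tau y)$. The set $P_M(y)-y$ lies on a sphere, so each of its points is extreme in its convex hull. ∎

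From here to the end of Lemma 4.3, *$\mathcal F$ is a family of continuous functions and $\eta$ is a shortest kernel satisfying Condition C*. Let $\pi:R^n\to Q$ be the quotient map onto the space of level sets. Put $D(y,x)=\operatorname{dist}(y,L(x))$.

**LEMMA 2.2.** (a) *$Z(x)=L(x)$ for every $x$.*

(b) *If $x_m\to x$, then each point of $L(x)$ is a limit of points of $L(x_m)$. The function $D$ is continuous and $\pi$ is open.*

(c) *Minimality is symmetric. The set $V(y)=\{z\mid[y,z]\text{ is minimal}\}$ is closed and convex, and it meets every level set.*

*Proof.* (a) Let $z\in Z(x)$ and $w=x+\eta(z,x)$. Then $w\in Z(z)\subseteq Z(x)$, so $\eta(x,w)=0$. By Condition C, $\eta(x,w)=-\eta(z,x)$. Hence $x=w\in Z(z)$, and $z\in L(x)$.

The first identity of Condition C, with $\lambda=1$, now says that

$$y\in P_{L(y)}(y+\eta(x,y)). \tag{2.2}$$

(b) Let $y\in L(x)$ and $w_m=y+\eta(x_m,y)\in L(x_m)$. This sequence is bounded, and its limit points lie in $L(x)$ by continuity of the functions. By (2.2), $|w_m-y|=d_{L(x)}(w_m)\to0$. The other assertions follow.

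(c) If $[y,z]$ is minimal and $a\in(y,z]$, then $z$ is the only point of $L(z)$ nearest to $a$. So $\eta(z,a)=z-a$, and $[z,a]$ is minimal by (2.2). Now let $a\to y$. It follows that $V(y)=\{z\mid |z-y|\le|z-y'|\ \ \forall y'\in L(y)\}$, which is an intersection of half spaces. ∎

By Lemma 2.1(a) we also have the following uniqueness property.

> (2.3) If $x$ is an interior point of a minimal segment, then each point of that segment is the only point of its level set nearest to $x$.

## 3. REGULAR POINTS

**DEFINITION 3.1.** Let $N(y)$ be the span of the directions of the minimal segments having $y$ as an interior point, and let $k=\max_y\dim N(y)$. A point $y$ is *regular* if $\dim N(y)=k$. The set of regular points is denoted by $U$. A subspace $N$ of dimension at most $k$ is *admissible at $y$* if every level set has a point nearest to $y$ that lies in $y+N$.

Every point has an admissible subspace. To see this, apply Lemma 2.1(b) to the level sets of a dense sequence of points. For almost every $y$, each of them has its nearest point in $y+N(y)$. By continuity of $D$, the subspace $N(y)$ is admissible at such a $y$. At other points, take a limit of subspaces. In particular, if $k=0$ there is only one level set, so we assume $k\ge1$.

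We shall use one observation twice. Suppose that, for all $y$ in an open set, $V(y)$ lies in a $k$-plane $y+N_y$ and contains the disc of radius $r$ about $y$ in that plane. Let $v\in N_y$, with $2|v|\le r$ and $y+v$ in the open set. Then $y\in V(y+v)$, so $v\in N_{y+v}$, and therefore

$$[y-v,\,y+v]\ \text{ is minimal.} \tag{3.1}$$

Thus $y$ is regular and $N(y)=N_y$.

**LEMMA 3.1.** *Every $y_0\in U$ has a neighborhood $O\subseteq U$ with the following properties.*

(a) *For some $r>0$ and all $y\in O$, the set $V(y)$ lies in $y+N(y)$ and contains the disc of radius $r$ about $y$ in that plane.*

(b) *There is a submersion $\Phi:O\to R^k$ with Lipschitz derivative whose fibers are the intersections of the level sets with $O$. The matrix $\xi(y)=\Phi'(y)^t$ maps $R^k$ onto $N(y)$.*

(c) *If $y,y'\in O$ lie in one level set, then $D(y,\cdot)=D(y',\cdot)$. If also $y+\xi(y)t\in V(y)$, then $y'+\xi(y')t\in V(y')$, these two points lie in one level set, and $|\xi(y)t|=|\xi(y')t|$.*

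*Proof.* Take $y_0=0$ and $E=N(0)$. Choose a basis $e_1,\dots,e_k$ of $E$ such that the segments $[-e_i,e_i]$ are minimal. For each $y$ choose an admissible subspace $N_y$. By (2.3), the points of $L(\pm e_i)$ nearest to $y$ tend to $\pm e_i$ as $y\to0$. So for $y$ near $0$ the subspace $N_y$ has dimension $k$, and $N_y\to E$. By convexity, $V(y)$ contains a disc of a fixed radius $r$ about $y$ in $y+N_y$. This means that

$$|\langle y'-y,v\rangle|\le\frac{|v|\,|y'-y|^2}{2r}\qquad(y'\in L(y),\ v\in N_y). \tag{3.2}$$

Write points as $(a,b)\in E^\perp\times E$. For small $\delta$, (3.2) shows that each level set meets the cylinder $|a|,|b|<4\delta$ in the graph of a $\frac15$-Lipschitz function of $a$. Consider a level set $L$ that meets the cylinder $|a|,|b|<\delta$. Its function is bounded by $2\delta$, so its domain is closed in the ball $|a|<4\delta$.

We claim that the domain contains every $a_0$ with $|a_0|<\delta$. If not, let $a_1$ be a point of the domain nearest to $a_0$, and let $y_1\in L$ lie over it. For small $s>0$, the only point of $L$ nearest to $x=y_1+s(a_0-a_1)$ is $y_1$. Hence $a_0-a_1\in N_x\cap E^\perp$. This is impossible because $N_x$ is close to $E$.

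By (3.2), the graph over $|a|<\delta$ is differentiable, with normal space $N_y$ at $y$. Therefore $V(y)\subseteq y+N_y$. Now (3.1) gives regularity and (a). Limits of minimal segments are minimal, so $N(y)$ is continuous in $y$ and the graphs are $C^1$.

Let $M$ be a level set and $\gamma$ a $C^1$ curve in one of these graphs. If $z\in P_M(\gamma(s_0))$, then $d_M(\gamma(s))^2\le|\gamma(s)-z|^2$, with equality at $s_0$. The right side has derivative zero at $s_0$, by (a). So the locally Lipschitz function on the left has derivative zero almost everywhere, and it is constant. This is the first assertion of (c).

For small $\varepsilon>0$ put $M_i=L(\varepsilon e_i)$ and $\Phi=(d_{M_1},\dots,d_{M_k})$. If $x$ is near $0$ and $z\in P_{M_i}(x)$, then $z+2(x-z)\in V(z)$ by (a). By Lemma 2.1(a), $P_{M_i}$ is Lipschitz near $0$, and hence so is $\nabla d_{M_i}$. Moreover $\nabla d_{M_i}(0)=-e_i/|e_i|$. Thus $\Phi$ is constant on the graphs and is locally invertible in $b$. This gives (b).

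Finally, let $y,y'$ be as in (c). Choose a $C^1$ map $\tau$, defined near $y$, with $\tau y=y'$ and $\Phi\circ\tau=\Phi$. Its derivative $T$ at $y$ satisfies $T^t\xi(y')=\xi(y)$. Lemma 2.1(c), applied to the level set of $y+\xi(y)t$, gives the rest of (c). ∎

**LEMMA 3.2.** *If $y$ is regular, so is every point of the relative interior of $V(y)$. The set $U$ is dense.*

*Proof.* Let $z=y+\xi(y)t_0$ lie in the relative interior of $V(y)$. Let $Y$ be a small open piece of $L=L(y)$ around $y$, and put $\Psi(y',t)=y'+\xi(y')t$ for $y'\in Y$. By Lemma 3.1(c), there is $\theta>1$ such that $\Psi(y',\theta t)\in V(y')$ for all $y'\in Y$ and all $t$ near $t_0$.

By Lemma 2.1(a), $y'$ is the only point of $L$ nearest to $x=\Psi(y',t)$, and it is a Lipschitz function of $x$. So $\Psi$ is injective for these $(y',t)$, and by invariance of domain the points $x$ fill a neighborhood of $z$. Also, $L(x)$ contains $\Psi(Y,t)$, a bi-Lipschitz image of an open subset of $R^{n-k}$ passing through $x$.

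Fix such an $x=\Psi(y',t)$ close to $z$. Let $N$ be admissible at $x$, and put $W=V(x)\cap(x+N)$. This convex set contains $y'$. By (2.3) it also contains $y'+\theta(x-y')$. We show that it contains a $k$-disc about $x$ whose radius does not depend on $x$.

For small $s\in R^k$, take a point $y''\in W$ nearest to $x$ in the level set of $\Psi(y',s)$. As $x\to z$ and $s\to0$, this point tends to $y$. If $\hat y\in P_L(y'')$, then $y''=\Psi(\hat y,s')$ with $s'$ small. By Lemma 3.1(b) and (c), $s'=s$. Expand the inequality $|x-\Psi(\hat y,s)|^2\le|x-\Psi(y',s)|^2$ and use (2.1). Since $\xi$ is Lipschitz, we get

$$(1-1/\theta)|\hat y-y'|^2\le 2\langle x-\hat y,\xi(\hat y)s\rangle-2\langle x-y',\xi(y')s\rangle\le C|s|\,|\hat y-y'|.$$

Hence $|\hat y-y'|=O(|s|)$. Let $\Pi$ be the orthogonal projection onto $N(y')$. By (3.2),

$$\Pi(y''-y')=\xi(y')s+O(|s|^2),$$

uniformly in $x$. So, for a small fixed $\delta>0$, a compact convex subset of $\Pi(W-y')$ comes within $\delta$ of every point of the ball of radius $2\delta$ in $N(y')$. It therefore contains the ball of radius $\delta$.

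As $\dim N\le k$, the map $\Pi$ is a bijection from $N$ onto $N(y')$. Thus $W$ contains the $k$-disc of radius $\delta$ about $y'$. By convexity it contains the $k$-disc of radius $(1-1/\theta)\delta$ about $x$.

It follows, as in (3.2), that the tangent cone of $L(x)$ at $x$ lies in $N^\perp$. Rescaling $\Psi(\cdot,t)$ about $y'$ and passing to a limit, we find in this cone a bi-Lipschitz image of $R^{n-k}$. That image is open and closed in $N^\perp$, so the cone equals $N^\perp$. Therefore $V(x)\subseteq x+N$. By (3.1), $z$ is regular.

Since $\pi(V(y))=Q$, the set $\pi(U)$ is dense in $Q$. It is also open and locally homeomorphic to $R^k$. Given an open ball, choose a point of it at which $\dim N$ takes its maximum $k'$ over the ball. The points of the ball have admissible subspaces of dimension at most $k'$, so the proof of Lemma 3.1 applies with $k'$ in place of $k$. It gives an open subset of $Q$ homeomorphic to $R^{k'}$. This subset meets $\pi(U)$, so $k'=k$. ∎

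**DEFINITION 3.2.** A *leaf* is a connected component of $L\cap U$, where $L$ is a level set.

By Lemma 3.1, a leaf is a $C^1$ manifold, it is open in its level set, and $D(y,\cdot)$ is the same for all its points $y$.

**LEMMA 3.3.** *Let $y_0,y$ lie on one leaf. There is a linear isometry $I:N(y_0)\to N(y)$ that maps $V(y_0)-y_0$ onto $V(y)-y$ and satisfies*

$$D(y+Iv,\cdot)=D(y_0+v,\cdot)\qquad(v\in V(y_0)-y_0). \tag{3.3}$$

*Every leaf is closed in $R^n$.*

*Proof.* Join $y_0$ to $y$ by a path $y_s$ in the leaf. Applying Lemma 3.1(c) finitely many times, we obtain a continuous family of isometries $I_s$ that carry $V(y_0)-y_0$ onto $V(y_s)-y_s$ and preserve level sets. If $y_0+v$ is in the relative interior of $V(y_0)$, the path $y_s+I_sv$ lies in $U$ by Lemma 3.2. It therefore lies in one leaf. This gives (3.3), which extends to the boundary by continuity.

Now fix a small $v\in N(y_0)$. By (3.1) and (3.3), $[y-Iv,y+Iv]$ is minimal for every $y$ on the leaf. If points of the leaf converge to $y_\infty$, pass to a limit of the isometries. We find $\dim N(y_\infty)=k$. So $y_\infty$ is regular, and by Lemma 3.1 it lies on the same leaf. ∎

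**THEOREM 3.1.** *Let $\mathcal F$ be a family of continuous functions on $R^n$ with connected level sets. It has a shortest kernel satisfying Condition C if and only if $Z(x)=L(x)$ for all $x$ and the level sets are equidistant.*

*Proof.* Sufficiency is Proposition 2.1. For necessity, Lemma 2.2(a) gives $Z(x)=L(x)$. A leaf is open and closed in its level set, so every level set that meets $U$ is a single leaf. Let $y'\in L(y)$. Choose regular points $y_m\to y$ and, by Lemma 2.2(b), points $y_m'\in L(y_m)$ tending to $y'$. Then $D(y_m,\cdot)=D(y'_m,\cdot)$, and hence $D(y,\cdot)=D(y',\cdot)$. ∎

*Remark 3.1.* For a continuous map $g:R^n\to R^m$ with connected fibers, take $\mathcal F=\{\pm g_i\}$. The theorem says that nearest points on the fibers can be selected so as to satisfy Condition C exactly when the fibers are equidistant.

## 4. PREINVEX FUNCTIONS

Disconnected invex sets are among the first examples in [12], and Example 2.1 includes disconnected level sets. To cover this case, assume in the next three lemmas that *the members of $\mathcal F$ are also locally Lipschitz and preinvex with respect to $\eta$*.

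By (2.3), $\eta(b,a)=b-a$ for interior points $a,b$ of a minimal segment. Hence each $f\in\mathcal F$ is convex on every minimal segment.

Call the connected components of $U$ *sheets*. If $y$ lies in a sheet, so does the relative interior of $V(y)$, by Lemma 3.2. The next proof is a variant of Birkhoff's curve shortening.

**LEMMA 4.1.** *Let $A$ be a leaf of the level set $L$, and let $B=L\setminus A$. Then $d_A<d_B$ on the sheet containing $A$, where $d_\emptyset=\infty$. In particular, this sheet meets $L$ only in $A$.*

*Proof.* Both $A$ and $B$ are closed. It suffices to show that $\Sigma=\{w\in U\mid d_A(w)=d_B(w)\}$ is empty. Suppose it is not, and let $\rho=\inf_\Sigma d_A$. By Lemma 3.3, the sets $V(y)$, $y\in A$, contain $k$-discs of a common radius about $y$. So $\rho>0$, by (2.3).

Let $w\in\Sigma$, $w+v\in P_A(w)$ and $w+v'\in P_B(w)$. For $0<s<1$, the segment from $w+sv$ to $w+sv'$ lies in the relative interior of $V(w)$, hence in $U$. The function $d_A-d_B$ changes sign on it. So it meets $\Sigma$, at a point where $d_L\le s|v-v'|/2+(1-s)|v|$. Letting $s\to1$ gives $|v-v'|\ge2\rho$, that is,

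$$|v+v'|^2\le4\,(d_A(w)^2-\rho^2). \tag{4.1}$$

Choose $w_m\in\Sigma$ with $d_A(w_m)\to\rho$, and fix $y_0\in A$. By Lemma 3.3 there are points $x_m\in V(y_0)\cap L(w_m)$ with $|x_m-y_0|=d_A(w_m)$. We may assume that they converge. Their limit is at distance $\rho$ from $L=Z(y_0)$. Hence there are $f\in\mathcal F$ and $c>0$ with $f(w_m)\ge f(y_0)+c$ for large $m$.

Let $K$ be a Lipschitz constant of $f$ on the ball of radius $\rho+2$ about $y_0$. Convexity on minimal segments gives

$$f(x)-f(x')\le K\,D(x,x')\qquad\text{for all }x' \tag{4.2}$$

whenever $|x-y_0|\le\rho+1$. By (3.3), it also holds whenever $d_L(x)=d_A(x)\le\rho+1$.

Take $w=w_m$ with $m$ large, and $v,v'$ as above. Convexity gives $f(w+sv)\le f(w)-cs$ and $f(w+sv')\le f(w)-cs$. For small $s>0$ the segment $[w-sv',w+sv']$ is minimal by (3.1), so $f(w-sv')\ge f(w)+cs$.

By (4.1), every vector of $P_B(w)-w$ is close to $-v$. So $d_A$ decreases and $d_B$ increases from $w$ in the direction $-v'$. Thus (4.2) applies at $x=w-sv'$, and

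$$2cs\le f(w-sv')-f(w+sv)\le Ks\,|v+v'|.$$

For large $m$ this contradicts (4.1). ∎

**DEFINITION 4.1.** A nonempty closed set $G$ is *balanced* if $D(x,y)=D(y,x)$ for all $x,y\in G$, and each point of $G$ is joined to each level set by a minimal segment contained in $G$.

A *geodesic* will mean a shortest path with constant speed. For Alexandrov spaces we refer to [3]. We use the following theorem of Otsu and Shioya [15, Proposition 3.1]. In an $m$-dimensional Alexandrov space with curvature bounded below, for each point $q$, almost every point (for $m$-dimensional Hausdorff measure) is an interior point of a geodesic starting at $q$.

**LEMMA 4.2.** (a) *The closure of each sheet is balanced.*

(b) *If $G$ is balanced, then $\ell_G(\pi x,\pi y)=D(x,y)$, for $x,y\in G$, is a metric that induces the topology of $Q$. It makes $Q$ a finite dimensional Alexandrov space of nonnegative curvature. Moreover, $G$ meets $U$.*

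(c) *The family of sheets is locally finite, and their closures cover $R^n$.*

*Proof.* (a) Let $x,y$ lie in a sheet $S$. Suppose first that $L(x)$ contains a point $z$ of the relative interior of $V(y)$. Then $z\in S$, and $z$ is on the leaf of $x$ by Lemma 4.1. Hence $D(x,y)=D(z,y)=|z-y|=D(y,x)$. Such points $x$ are dense because $\pi$ is open. Also $V(y)\subseteq\bar S$. Both required properties now follow by taking limits.

(b) By symmetry, $D(x,y)$ depends only on $\pi x$ and $\pi y$ when $x,y\in G$. Concatenating minimal segments in $G$ gives the triangle inequality. Thus $\ell=\ell_G$ is a metric, and $\pi$ is $1$-Lipschitz on $G$. For $y\in G$, the ball about $\pi y$ is the image of the Euclidean ball of the same radius about $y$. So $\ell$ induces the topology of $Q$, and closed balls are compact. Minimal segments in $G$ project to geodesics.

The curvature bound is the usual lifting argument [3, 10]. Given $p,q_1,q_2,q_3$, take $y\in G$ over $p$ and nearest points $z_i\in G$ over $q_i$. Then $|z_i-y|=\ell(p,q_i)$ and $|z_i-z_j|\ge \ell(q_i,q_j)$. So the three comparison angles at $p$ add up to at most $2\pi$. The Hausdorff dimension of $Q$ is at most $n$. It is at least $k$, since $Q$ contains a topological $k$-disc.

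Let $(q_j)$ be dense in $Q$. By the theorem just quoted, some $p\in Q$ is, for every $j$, an interior point of a geodesic from $q_j$ to some $q_j'$. Take $y\in G$ over $p$ and nearest points $z_j,z'_j\in G$ over $q_j,q'_j$. Then

$$|z_j-z'_j|\ge \ell(q_j,q'_j)=|z_j-y|+|y-z'_j|.$$

So $[z_j,z_j']$ is minimal and has $y$ as an interior point. By density, $\pi$ maps $G\cap(y+N(y))$ onto $Q$. A Lipschitz map does not raise Hausdorff dimension, so $\dim N(y)\ge k$ and $y\in U$.

(c) Suppose that infinitely many sheets meet a bounded set. A subsequence of their closures converges, in the sense of Kuratowski, to a nonempty closed set $G$. This set is balanced, so it contains a regular point. The sheet of that point is open and therefore meets all but finitely many sheets of the subsequence, which is absurd. The last assertion follows from the density of $U$. ∎

Each sheet thus defines a metric on $Q$, and it remains to compare these metrics. We use the idea, familiar from inverse problems [11], that distances to boundary points determine a Riemannian metric.

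**LEMMA 4.3.** *All sheets define the same metric.*

*Proof.* Suppose not. Let $G'$ be the union of the closures of the sheets that define one particular metric, and let $G''$ be the union of the closures of the others. These closed sets cover $R^n$, so $\Gamma=G'\cap G''$ is nonempty. It contains the boundaries of both.

By local finiteness, there are an open ball $\Omega$ and sheets $S_1\subseteq G'$, $S_2\subseteq G''$ with

$$\emptyset\ne\Omega\cap\Gamma\subseteq H,\qquad H=\bar S_1\cap\bar S_2.$$

Let $\ell_1\neq \ell_2$ be their metrics. The sets $Q_i=\pi(S_i)$ are open and dense in $Q$. If $w\in H$, and $y_1\in S_1$ and $y_2\in S_2$ lie in one level set, then

$$D(y_1,w)=D(w,y_1)=D(w,y_2)=D(y_2,w). \tag{4.3}$$

*Step 1. Each leaf $A\subseteq S_1$ contains a point $y$ such that the cone $E(y)$ generated by $(V(y)\cap H)-y$ has positive measure in $N(y)$.*

Let $L$ be the level set of $A$. By Lemma 4.1, $d_A=d_L$ on $\bar S_1$. Fix $w\in\Omega\cap\Gamma$. For $y\in P_A(w)$, the segment $[y,w]$ is minimal and $[y,w)\subseteq S_1$. By compactness, if $x$ is close enough to $w$ and $y\in P_A(x)$, then $[y,x]$ meets the open set $S_1\cap\Omega$.

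If moreover $x\in S_2\cap\Omega$, this segment passes from $G'$ to its complement inside $\Omega$. So it contains a point $w'\in H$. Since $y\in P_A(w')\subseteq P_L(w')$, we have $w'\in V(y)$, and therefore $x-y\in E(y)$.

Thus the points $y+v$, with $y\in A$ and $v\in E(y)$, cover a nonempty open set. The set of these pairs is $\sigma$-compact. In the coordinates $v=\xi(y)t$, the map $(y,t)\mapsto y+v$ is a locally Lipschitz map between $n$-dimensional manifolds. Fubini's theorem gives the assertion.

*Step 2. Let $y_2\in S_2$, and let $\Delta$ be a small open disc about $y_2$ in $y_2+N(y_2)$. The map $\tau:\pi^{-1}(\pi\Delta)\to\Delta$ defined by $\pi\circ\tau=\pi$ is locally Lipschitz.*

Fix a small $\varepsilon>0$. For each unit vector $e\in N(y_2)$ we have $y_2\notin Z(y_2-\varepsilon e)$, so some $f\in\mathcal F$ has $f(y_2)>f(y_2-\varepsilon e)$. By compactness there are a finite set $\mathcal F_0\subseteq\mathcal F$ and $c>0$ with the following property. For every $a$ near $y_2$ and every unit vector $e\in N(a)$, some $f\in\mathcal F_0$ has $f(a)-f(a-\varepsilon e)\ge c\varepsilon$.

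For $a,b\in\Delta$, write a point of $L(b)$ nearest to $a$ as $a+se$, where $s=D(a,b)$. The segment $[a-\varepsilon e,a+se]$ is minimal by (3.1). So convexity gives $f(b)-f(a)\ge cD(a,b)$ for some $f\in\mathcal F_0$. By Lemma 3.1(b), $|a-b|\le C\,D(a,b)$ on $\Delta$. Hence

$$|\tau x-\tau x'|\le (C/c)\max_{f\in\mathcal F_0}|f(x)-f(x')|.$$

*Step 3. The metrics agree near each point $q\in Q_1\cap Q_2$.*

Construct $\tau$ as in Step 2, with $\pi y_2=q$. It is differentiable at almost every $x\in S_1\cap\pi^{-1}(\pi\Delta)$. It factors locally through the submersions $\Phi$, so it is then differentiable on the whole leaf of $x$. Choose $y$ on this leaf as in Step 1, and let $T$ be the derivative of $\tau$ at $y$.

For $w\in V(y)\cap H$, (4.3) allows us to apply Lemma 2.1(c) with $M=L(w)$. Consequently every vector of $E(y)$ has the form $T^tv$, with $v\in N(\tau y)$ and $|T^tv|=|v|$. Since $E(y)$ has positive measure, $T^t$ maps $N(\tau y)$ bijectively onto $N(y)$. The quadratic form $|T^tv|^2-|v|^2$ vanishes on a subset of $N(\tau y)$ of positive measure, so it vanishes identically.

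Let $\Pi$ be the orthogonal projection onto $N(\tau y)$. As $u\to0$,

$$\ell_2(\pi y,\pi(y+u))=\operatorname{dist}(\tau(y+u),L(\tau y))=|\Pi Tu|+o(|u|)\le|u|+o(|u|).$$

Put $p=\pi x=\pi y$. Taking for $y+u$ a nearest point over $p'$, we get $\ell_2(p,p')\le(1+o(1))\,\ell_1(p,p')$ as $p'\to p$.

For any $q_0\in Q$, the function $x\mapsto \ell_2(\pi x,q_0)$ is locally Lipschitz on $S_1\cap\pi^{-1}(\pi\Delta)$, by Step 2. We have just shown that its gradient has length at most $1$ almost everywhere. So it is $1$-Lipschitz on every ball contained in that set. Lifting two points near $q$ to the ends of a minimal segment in such a ball gives $\ell_2\le \ell_1$ near $q$. The roles of the two sheets can be exchanged.

*Step 4. The metrics agree everywhere.*

Any two points $a,b\in Q_1$ are joined by an $\ell_1$-geodesic inside $Q_1$, namely the image of a minimal segment starting in $S_1$. Let $q\in Q_2$, and let $a,b\in Q_1$ be close to $q$. Then this geodesic lies in $Q_1\cap Q_2$. By Step 3, it has a subdivision $a=a_0,\dots,a_m=b$ such that the two metrics agree on any three consecutive points.

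Take $x_0\in S_2$ over $a$, close to a fixed point of $S_2$ over $q$. Successively choose $x_j\in\bar S_2$ over $a_j$ nearest to $x_{j-1}$. Then

$$|x_{j+1}-x_{j-1}|\ge \ell_2(a_{j-1},a_{j+1})=|x_{j+1}-x_j|+|x_j-x_{j-1}|.$$

So the $x_j$ lie in order on a line, and $x_m-x_0$ is a vector of $N(x_0)$ of length $\ell_1(a,b)$. This length is small, so $x_m\in V(x_0)$ by Lemma 3.1(a). Therefore $\ell_2(a,b)=\ell_1(a,b)$.

By density, the metrics agree near every point of $Q_2$. By symmetry, they agree near every point of $Q_1$. An $\ell_1$-geodesic inside $Q_1$ thus has the same length in both metrics. Hence $\ell_2\le \ell_1$ on $Q_1\times Q_1$, and so everywhere. Likewise $\ell_1\le \ell_2$. This contradicts $\ell_1\ne \ell_2$. ∎

**THEOREM 4.1.** *For a family $\mathcal F$ of locally Lipschitz functions on $R^n$, the following are equivalent.*

(A) *The members of $\mathcal F$ are preinvex with respect to a shortest kernel $\eta$ that satisfies Condition C.*

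(B) *$Z(x)=L(x)$ for all $x$, the level sets are equidistant, and every member of $\mathcal F$ is convex along the geodesics of the space $Q$ of level sets, with the metric $\ell(\pi x,\pi y)=\operatorname{dist}(L(x),L(y))$.*

*In this case $|\eta(x,y)|=\ell(\pi x,\pi y)$, and $Q$ is an Alexandrov space of nonnegative curvature.*

*Proof.* Under (B), minimal segments project to geodesics, so Proposition 2.1 gives (A).

Assume (A). Lemma 2.2(a) gives $Z(x)=L(x)$. Let $\ell$ be the common metric of Lemma 4.3. Every $y$ lies in the closure of a sheet, so

$$|\eta(x,y)|=D(y,x)=\ell(\pi y,\pi x)\qquad\text{for all }x.$$

The right side is symmetric in $x$ and $y$, which is equidistance. The curvature bound is Lemma 4.2(b).

It remains to lift a given geodesic $\gamma$ to a minimal segment. Take $y$ over an interior point $\gamma(t_0)$, and let $z_t$ be a point over $\gamma(t)$ nearest to $y$. For $s<t_0<t$,

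$$|z_s-z_t|\ge \ell(\gamma(s),\gamma(t))=|z_s-y|+|y-z_t|.$$

So $t\mapsto z_t$ runs along a minimal segment with constant speed, and every $f\in\mathcal F$ is convex along it. ∎

The theorem has the following consequence for constrained minimization.

**COROLLARY 4.1.** *Assume* (A). *Let $C\subseteq Q$ be nonempty and closed, and let it contain every geodesic between two of its points. Then $\pi^{-1}(C)$ is invex. If $\pi x$ is a point of $C$ nearest to $\pi y$, then $y+\eta(x,y)$ is a point of $\pi^{-1}(C)$ nearest to $y$. Every nonempty set defined by upper bounds on members of $\mathcal F$ has the form $\pi^{-1}(C)$ with such a $C$.*

*Proof.* The segment from $y$ to $y+\eta(x,y)$ projects to a geodesic from $\pi y$ to $\pi x$ of the same length. The map $\pi$ is $1$-Lipschitz, and the members of $\mathcal F$ are convex along geodesics. ∎

Gowda [5] (see also [6]) calls a map $\mu$ between inner product spaces a *Fan–Theobald–von Neumann system* if $|\mu(x)|=|x|$ and $\max\{\langle y,z\rangle\mid\mu(z)=\mu(x)\}=\langle\mu(y),\mu(x)\rangle$. These axioms for an eigenvalue map can be derived from Condition C.

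**COROLLARY 4.2.** *Let $g:R^n\to R^m$ be locally Lipschitz, and let $\mathcal F=\{\pm g_i\}$ satisfy* (A). *Then there is a matrix $J$ with $|\eta(x,y)|=|Jg(x)-Jg(y)|$ for all $x,y$. If $g$ is also positively homogeneous and vanishes only at $0$, then $Jg$ is a Fan–Theobald–von Neumann system.*

*Proof.* The $g_i$ separate the points of $Q$ and are affine along its geodesics. By Hitzelberger and Lytchak [8], a geodesic space whose affine functions separate points is isometric to a convex subset of a normed space. Here the subset has finite dimension. On its direction space, nonnegative curvature gives $\|u+v\|^2+\|u-v\|^2\ge2\|u\|^2+2\|v\|^2$. Replacing $u,v$ by $u+v,u-v$ gives equality, so the norm is Euclidean.

On this convex set $g$ is affine and injective, and $J$ is obtained from its inverse. Under the further hypotheses, $|Jg(x)|=|\eta(0,x)|=|x|$. Expanding $\operatorname{dist}(y,L(x))^2=|Jg(x)-Jg(y)|^2$ gives the other axiom. ∎

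*Remark 4.1.* In deriving equidistance we used only the first identity of Condition C, and only for $\lambda=1$. We do not know whether Theorem 3.1 holds for arbitrary continuous functions with disconnected level sets.

Our last example shows that Theorem 4.1 also covers curved quotients, so it goes beyond the setting of Corollary 4.2.

**EXAMPLE 4.1.** Identify $R^4$ with $\mathbb C^2$. For $j=1,2,3$, let $(a_j,b_j)$ be the unitary coordinates

$$(z_1,z_2),\qquad (z_1+z_2,\ z_1-z_2)/\sqrt2,\qquad (z_1+iz_2,\ z_1-iz_2)/\sqrt2 .$$

Put $\delta_j=\bigl||a_j|-|b_j|\bigr|$ and $\mathcal F=\{|z|,-\delta_1,-\delta_2,-\delta_3\}$. We verify (B).

The numbers $h_j=|a_j|^2-|b_j|^2$ are the components of the Hopf map. They determine $z$ up to a phase, and $\sum h_j^2=|z|^4$. The isometry $(a_j,b_j)\mapsto(\bar b_j,\bar a_j)$ changes the sign of $h_j$ and preserves the other two components. So the level sets are the orbits of the compact group generated by these three maps and the phases. In particular, they are equidistant.

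For $z\neq0$, the ratios $s_j=\delta_j/|z|\in[0,1]$ satisfy $\sum s_j^2(2-s_j^2)=1$, and each term is strictly increasing in $s_j$. It follows that $Z(z)=L(z)$.

Consider a minimal segment, and drop the index $j$. If $|a|=|b|$ at an interior point, some isometry $(a,b)\mapsto e^{i\alpha}(\bar b,\bar a)$ fixes that point. By (2.3) it fixes the whole segment, and $\delta=0$ there.

Otherwise, say $|a|>|b|$ on the interior. The segment is orthogonal to the circles $e^{i\alpha}z$, so the constants $\operatorname{Im}(\bar aa')$ and $\operatorname{Im}(\bar bb')$ are opposite, say $\pm\omega$. Where $b\ne0$,

$$\delta''=\omega^2\left(|a|^{-3}-|b|^{-3}\right)\le0 .$$

A zero of $b$ can only add a concave corner. Hence every $-\delta_j$ is convex on minimal segments, and (B) holds. A typical level set consists of eight circles. The quotient is the cone over an octant of the sphere of radius $\frac12$, which is not flat.
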